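\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newcommand{\dd}{\,{\rm d}}

\begin{document}
\title{The Shape of the Noncentral $\chi^2$ Density\\ under Spherical Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be a spherically symmetric random vector in $\mathbb{R}^\nu$. When $X$ is standard normal and $\nu\geq 2$, the noncentral $\chi^2$ variable $|X+\mu|^2$ is unimodal. We show that for $\nu\geq 3$ normality can be dropped: $|X+\mu|^2$ is unimodal for every $\mu\neq 0$ if and only if $|X|^2$ is unimodal. This fails in the plane, where small perturbations of the normal law give arbitrarily many modes. It also fails, in every dimension $\nu\geq 2$, for every other positive power of the norm. If $\nu>3$, $|X|^2$ has a bounded unimodal density and $E|X|^{-3}<\infty$, then the mode is $|\mu|^2+E|X|^{-1}/E|X|^{-3}+o(1)$ as $|\mu|\to\infty$.

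{\bf Keywords:} Kingman convolution; mode; noncentral distribution; spherical distribution; total positivity; unimodality; variance-mean mixture.

{\bf MSC2020 Classifications:} 60E05; 62E15; 62H10.
\end{abstract}

\section{Introduction}
The noncentral $\chi^2$ distribution is the law of $|X+\mu|^2$ for a standard normal vector $X$. With two or more degrees of freedom it is unimodal, and with fewer it can have two modes (Yu 2011). How much of this is due to normality? If $X$ is only assumed to be spherically symmetric, then unimodality for all $\mu$ requires that the central statistic $|X|^2$ be unimodal. In three or more dimensions this obvious necessary condition turns out to be sufficient, with no assumption on moments, smoothness or log-concavity. In the plane it is not sufficient, even for laws arbitrarily close to the normal.

We prove these statements and show that the square is the only positive power of the norm with this property. We also locate the mode. In the normal case it is close to $|\mu|^2+\nu-3$ for large $|\mu|$. For $\nu>3$ the constant $\nu-3$ is a ratio of two negative moments of $|X|$, and in that form the result holds whenever $|X|^2$ has a bounded unimodal density and the moments are finite. No Bessel functions are needed. The proofs rest on one kernel, which links the derivative of the noncentral density to that of the central one.

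\section{Definitions}
For real $\nu>1$ let $U=U_\nu$ have density $c_\nu(1-u^2)^{(\nu-3)/2}$ on $(-1,1)$. Given a random variable $T\geq 0$ independent of $U$, and $\lambda>0$, put
\begin{equation}
\label{W}
W=T+\lambda+2\sqrt{\lambda T}\,U.
\end{equation}
We call $W$ a spherical noncentral $\chi^2$ variable with $\nu$ degrees of freedom, noncentrality $\lambda$ and central variable $T$. For integer $\nu$, $U$ is a coordinate of a uniform point on the unit sphere of $\mathbb{R}^\nu$. Hence, if $X$ is spherically symmetric, $T=|X|^2$ and $\lambda=|\mu|^2$, then $W$ has the law of $|X+\mu|^2$.

Write $y_+^\gamma$ for $y^\gamma$ if $y>0$ and for zero otherwise. Given $T=z>0$, the density of $W$ at $x$ is
\begin{equation}
\label{B}
B(x,z)=c_\nu(4\lambda z)^{1-\nu/2}\left\{4\lambda z-(x-\lambda-z)^2\right\}_+^{(\nu-3)/2}.
\end{equation}
If $T$ has a density we denote it by $p(z)=z^{\nu/2-1}g(z)$ and call $g$ the generator. The expression in braces in (\ref{B}) is symmetric in $x$ and $z$, so $z^{\nu/2-1}B(x,z)=x^{\nu/2-1}B(z,x)$. The density of $W$ is therefore
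\begin{equation}
\label{gen}
f(x)=x^{\nu/2-1}E\,g(Z_x),\qquad Z_x=x+\lambda+2\sqrt{\lambda x}\,U,\quad x>0.
\end{equation}
For $g(z)\propto e^{-z/2}$, $p$ is the central $\chi^2$ density $p_{\nu,0}$. Poisson's integral for $I_{\nu/2-1}$ then identifies (\ref{gen}) as the usual noncentral $\chi^2$ density, whether or not $\nu$ is an integer.

The words increasing and decreasing are meant in the weak sense. A law is unimodal, with a mode at $x_*$, if its distribution function is convex to the left of $x_*$ and concave to the right. A weak limit of unimodal laws is unimodal, and a limit of their modes is a mode of the limit (Dharmadhikari and Joag-dev 1988, Chapter 1). If $p$ is a bounded unimodal density with mode $z_0$ and $0<t<\|p\|_\infty$, then $\{p>t\}$ is an interval; we denote its endpoints by $a_t\leq z_0\leq b_t$. A kernel $K\geq 0$ is TP$_2$ if
\begin{equation}
\label{tp}
K(w_1,z_1)K(w_2,z_2)\geq K(w_1,z_2)K(w_2,z_1)\quad\text{for all } w_1<w_2,\ z_1<z_2.
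\end{equation}

\section{Relevant Literature}
In the normal case, log-concavity for $\nu\geq 2$ goes back to Karlin (1968). Yu (2011) proves that for $0<\nu<2$ the density is decreasing up to a critical noncentrality and bi-modal beyond it. Bounds on the mode $M$ are given by Sen (1989), van Aubel and Gawronski (2003) and Yu (2011); in particular $\lambda+\nu-3<M\leq\lambda+\nu-2$ for $\nu>3$. Ananyev and Read (2021) derive approximations to $M$. Gaunt and Ouimet (2026) study log-concavity and log-convexity for sums and differences of two noncentral gamma variables.

For spherical $X$, the distribution of $|X+\mu|^2$ is studied by Cacoullos and Koutras (1984); see Fang, Kotz and Ng (1990) for the standard families. We know of no earlier criterion for its unimodality. Equation (\ref{W}) is a step of fixed length in the convolution of Kingman (1963). Hirschman (1960) determines the variation diminishing kernels for this convolution. Their Hankel transforms have no real zeros, which excludes a step of fixed length. For ordinary convolution, the nondegenerate laws that preserve unimodality are the log-concave ones (Ibragimov 1956).

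The closest work is Yu (2017), who proves that the variance-mean mixture $T+\sqrt{T}\,V$, with $V$ a centered normal variable, inherits unimodality and log-concavity from $T$. This mixture is the limit of $W-\lambda$ as $\nu\to\infty$ with $\lambda/\nu$ fixed. We follow that paper in treating the two sides of the origin separately. Its proof, however, uses total positivity of order three of the mixing kernel, and this is not available here. For $\nu=3$, for example, (\ref{B}) is a function of $z$ times the indicator of the band $|\sqrt{x}-\sqrt{z}|<\sqrt{\lambda}$, which has negative minors of order three.

\section{Main Results}
It costs little to replace $2\sqrt{\lambda}\,U$ in (\ref{W}) by a more general variable $V$. Call an even, absolutely continuous probability density $\varphi$ {\it regular} if, for some $0<A\leq\infty$, the function $\psi=-\varphi'$ is positive and continuous on $(0,A)$ and $\varphi$ vanishes on $[A,\infty)$. Write $\psi(u)=u\,m(u^2)$. For $w,z>0$ define
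\begin{equation}
\label{K}
K(w,z)=2\int_{|v|}^\infty\frac{\psi(u)}{\sqrt{u^2+4w}}\dd u,\qquad v=v(w,z)=\frac{z-w}{\sqrt{z}},
\end{equation}
and set $K(w,0)=0$. If $\nu>3$ then the density of $2\sqrt{\lambda}\,U$ is regular, with
\begin{equation}
\label{m}
A=2\sqrt{\lambda},\qquad m(s)\propto(4\lambda-s)_+^{(\nu-5)/2}.
\end{equation}

\begin{lemma}
\label{lem}
Let $\varphi$ be regular. The kernel $K$ is TP$_2$ if $m$ is given by (\ref{m}) with $\nu>3$, or if $m$ is log-concave. It is not TP$_2$ for the Laplace density $\varphi(u)=e^{-|u|}/2$.
\end{lemma}

This property of $K$ decides whether unimodality is preserved.

\begin{proposition}
\label{crit}
Let $V$ have a regular density. Then $T+\sqrt{T}\,V$ is unimodal for every unimodal $T\geq 0$ independent of $V$ iff $K$ is TP$_2$.
\end{proposition}

For normal $V$ the function $m$ is exponential, and we recover the unimodality theorem of Yu (2017). The case (\ref{m}) leads to our main result.

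\begin{theorem}
\label{main}
Let $\nu>1$ and let $W$ be given by (\ref{W}).
\begin{itemize}
\item[i]
If $\nu\geq 3$, then $W$ is unimodal for every $\lambda>0$ iff $T$ is unimodal.
\item[ii]
If $\nu<3$, then for every $N\geq 1$ and $\varepsilon>0$ there exist $\lambda>0$ and a unimodal density $p$, with a decreasing generator and with $|p/p_{\nu,0}-1|<\varepsilon$ on $(0,\infty)$, such that $f$ has at least $N$ modes.
\item[iii]
If $q>0$ and $q\neq 2$, then there exist $T$ and $\lambda>0$ such that $T^{q/2}$ is unimodal and $W^{q/2}$ is not.
\end{itemize}
\end{theorem}

Thus, in dimension $\nu\geq 2$, unimodality of $|X|^q$ passes to $|X+\mu|^q$ for all spherical $X$ and all $\mu$ exactly when $\nu\geq 3$ and $q=2$. Part (i) covers, for example, the multivariate $t$, Pearson type II and Kotz type families, whose central variables are scaled $F$, beta and generalized gamma. The range $\nu\geq 3$ is also the range in which $U$ is log-concave. The Laplace case of Lemma~\ref{lem} shows that this fact alone does not explain the theorem.

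One cannot replace unimodality by log-concavity in part (i). Take $\nu=3$, $\lambda=1$ and $T$ uniform on $(0,4)$. By (\ref{B}), $f(x)=(3-\sqrt{x})/8$ on $(1,9)$, and this is strictly log-convex on $(1,9/4)$. On the other hand, $f$ is log-concave if $\nu\geq 3$ and $p(z)/\sqrt{z}$ is log-concave, and in particular if $\nu\geq 3$ and $g$ is log-concave. The argument is that of a remark in Yu (2017): the joint density
$$p(z)B(x,z)\propto z^{-1/2}p(z)\left\{4\lambda-(x-\lambda-z)^2/z\right\}_+^{(\nu-3)/2}$$
is then log-concave, and so are its marginals (Pr\'ekopa 1973).

We turn to the position of the mode. It is controlled, uniformly in $\nu$ and $\lambda$, by the geometric means of the endpoints of the level sets of $p$.

\begin{proposition}
\label{geom}
Let $\nu\geq 3$ and let $p$ be bounded and unimodal. Then $f$ increases for $x\leq\lambda+\inf_t\sqrt{a_tb_t}$ and decreases for $x\geq\lambda+\sup_t\sqrt{a_tb_t}$.
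\end{proposition}

In two cases this locates a mode exactly. If $p$ is decreasing, then $\lambda$ is a mode of $W$. If $p(z_0u)=p(z_0/u)$ for all $u>0$, as for a lognormal $T$, then $\lambda+z_0$ is a mode. In other cases the mode may move in either direction. For the normal law it increases with $\lambda$ (see Yu 2011). For the uniform law on the unit ball of $\mathbb{R}^3$, (\ref{B}) gives
$$f(x)\propto\left[\min\{(\sqrt{x}+\sqrt{\lambda})^2,\,1\}-(\sqrt{x}-\sqrt{\lambda})^2\right]_+,$$
and the mode $\max\{\sqrt{\lambda},\,1-\sqrt{\lambda}\}^2$ first moves to the left.

\begin{proposition}
\label{mode}
Let $\nu>3$, let $p$ be bounded and unimodal, and assume $E\,T^{-3/2}<\infty$. Let $M(\lambda)$ be any mode of $W$, and put $w_*=E\,T^{-1/2}/E\,T^{-3/2}$. Then
\begin{equation}
\label{limit}
M(\lambda)=\lambda+w_*+o(1),\quad\text{as }\lambda\to\infty.
\end{equation}
Suppose in addition that $\nu\geq 5$, that $p$ is positive and differentiable on $(0,\infty)$, and that $zp'(z)/p(z)$ is a strictly concave function of $\log z$. Then $M(\lambda)-\lambda$ decreases strictly from $z_0$ to $w_*$ as $\lambda$ runs over $(0,\infty)$. In particular
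\begin{equation}
\label{bounds}
\lambda+w_*<M(\lambda)<\lambda+z_0,
\end{equation}
and neither constant can be improved.
\end{proposition}

\begin{table}
\caption{The central mode $z_0$ and the limit $w_*$ of $M(\lambda)-\lambda$, for $\nu>3$.}
\begin{center}
\begin{tabular}{l|cc}
\hline
Law of $X$ & $z_0$ & $w_*$\\
\hline
standard normal & $\nu-2$ & $\nu-3$\\
$t$ with $k$ degrees of freedom & $(\nu-2)k/(k+2)$ & $(\nu-3)k/(k+1)$\\
uniform on the unit ball & $1$ & $(\nu-3)/(\nu-1)$\\
$\log|X|^2\sim N(0,\sigma^2)$ & $e^{-\sigma^2}$ & $e^{-\sigma^2}$\\
\hline
\end{tabular}
\end{center}
\end{table}

Table~1 lists some values. The conditions on $p$ in the second part hold for $p(z)\propto z^\alpha\exp(-\beta z^\kappa)$ with $\alpha>1/2$ and $\beta,\kappa>0$. For the normal law, (\ref{bounds}) gives the bounds quoted in Section~3 when $\nu\geq 5$. It does not give Yu's lower bound in the range $3<\nu<5$.

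\section{Proofs}
We begin with a formula for the derivative. Let $V$ have a regular density $\varphi$, and let $T$ have a bounded unimodal density $p$. With $v=(z-w)/\sqrt{z}$, the density of $T+\sqrt{T}\,V$ is
$$h(w)=\int_0^\infty p(z)\,z^{-1/2}\varphi(v)\dd z,\quad w\in\mathbb{R}.$$
In the case (\ref{m}) we have $f(\lambda+w)=h(w)$. For $w\leq 0$, $v$ is positive and decreasing in $w$, so $h$ increases on $(-\infty,0]$.

Since $\partial v/\partial w=-z^{-1/2}$, the derivative of $z^{-1/2}\varphi(v)$ in $w$ is $\psi(v)/z$. For $w>0$ we also have
\begin{equation}
\label{Kz}
\frac{\partial v}{\partial z}=\frac{z+w}{2z^{3/2}}=\frac{\sqrt{v^2+4w}}{2z},\qquad\text{and hence}\qquad\frac{\partial K}{\partial z}=-\frac{\psi(v)}{z}.
\end{equation}
It follows that
\begin{equation}
\label{hprime}
h'(w)=\int_0^\infty p(z)\frac{\psi(v)}{z}\dd z=\int_0^{\|p\|_\infty}\{K(w,a_t)-K(w,b_t)\}\dd t,\quad w>0.
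\end{equation}
To justify this, note that $\iint p(z)|\psi(v)|z^{-1}\dd w\dd z=2\varphi(0)E\,T^{-1/2}<\infty$. By Fubini's theorem $h$ is absolutely continuous on $\mathbb{R}$, and the first equality holds almost everywhere. For each $w>0$ the function $K(w,\cdot)$ is absolutely continuous; it rises from $0$ to $K(w,w)\leq\varphi(0)/\sqrt{w}$ and then falls to $0$. Writing $p(z)=\int 1\{a_t<z<b_t\}\dd t$ and using (\ref{Kz}) gives the second equality for every $w>0$. The last integral is continuous in $w$ by bounded convergence. So $h$ is continuously differentiable on $(0,\infty)$ and (\ref{hprime}) holds everywhere there.

\begin{proof}[Proof of Lemma~\ref{lem}]
We may assume that the right side of (\ref{tp}) is positive. Then $z_1>0$, $v(w_1,z_2)<A$ and $v(w_2,z_1)>-A$. Because $v$ increases in $z$ and decreases in $w$, we get $|v|<A$, and hence $K>0$, on the rectangle $[w_1,w_2]\times[z_1,z_2]$. It suffices to show that $\partial\log K/\partial z$ increases in $w$ there, for $w\neq z$. Integration over $[z_1,z_2]$ then gives (\ref{tp}).

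For $w\neq z$ put
$$\sigma=v^2=\frac{(z-w)^2}{z},\qquad\tau=v^2(v^2+4w)=\frac{(z^2-w^2)^2}{z^2}.$$
The substitution $u^2=\sigma+y$ in (\ref{K}) yields
\begin{equation}
\label{J}
\frac{K(w,z)}{\psi(|v|)}=\int_0^\infty\frac{m(\sigma+y)}{m(\sigma)}\,\frac{{\rm d}y}{\sqrt{\tau+\sigma y}}\equiv J(\sigma,\tau).
\end{equation}
The function $J$ decreases in $\tau$. We claim that it also decreases in $\sigma\in(0,A^2)$. If $m$ is log-concave, both factors of the integrand do so. In the case (\ref{m}), the substitution $y=(A^2-\sigma)s$ gives
$$J(\sigma,\tau)=\int_0^1(1-s)^{(\nu-5)/2}\left\{\frac{\tau}{(A^2-\sigma)^2}+\frac{\sigma s}{A^2-\sigma}\right\}^{-1/2}\dd s,$$
and the expression in braces increases in $\sigma$. By (\ref{Kz}) and (\ref{J}),
\begin{equation}
\label{dlog}
\frac{\partial\log K}{\partial z}=\frac{{\rm sgn}(w-z)}{z\,J(\sigma,\tau)}.
\end{equation}
Fix $z$. For $w<z$ both $\sigma$ and $\tau$ decrease in $w$, so (\ref{dlog}) is negative and increasing. For $w>z$ both increase in $w$, so (\ref{dlog}) is positive and increasing. Thus $K$ is TP$_2$.

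For the Laplace density and $z>\max(w,1)$ we have
$$\frac{K}{\psi(v)}=2\int_0^\infty\frac{e^{-s}\dd s}{\{(v+s)^2+4w\}^{1/2}},\qquad
\frac{\partial}{\partial w}\frac{K}{\psi(v)}=-2\int_0^\infty\frac{(1+w/z-s/\sqrt{z})\,e^{-s}}{\{(v+s)^2+4w\}^{3/2}}\dd s.$$
Both $1+w/z-s/\sqrt{z}$ and $\{(v+s)^2+4w\}^{-3/2}$ decrease in $s$ and have positive means under $e^{-s}\dd s$. By Chebyshev's integral inequality the last integral is positive. Hence (\ref{dlog}) is strictly decreasing in $w$ in this region, and (\ref{tp}) fails.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{crit}]
Suppose $K$ is TP$_2$. Adding an independent uniform variable on $(0,\varepsilon)$ to $T$ gives it a bounded density, which is unimodal by Ibragimov's theorem. Since unimodality survives weak limits, we may assume that $T$ has a bounded unimodal density. The function $h$ is continuous and increases on $(-\infty,0]$. So it is enough to show that, for $0<w_1<w_2$, $h'(w_1)<0$ implies $h'(w_2)\leq 0$.

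If $z_0=0$ or $v(w_1,z_0)\leq-A$, then $K(w_2,a_t)=0$ for all $t$, and $h'(w_2)\leq 0$ by (\ref{hprime}). If $v(w_1,z_0)\geq A$, then $K(w_1,b_t)=0$ for all $t$, which contradicts $h'(w_1)<0$. In the remaining case $K(w_1,z_0)>0$. Put $c=K(w_2,z_0)/K(w_1,z_0)\geq 0$. Since $a_t\leq z_0\leq b_t$, (\ref{tp}) gives
$$K(w_2,a_t)\leq c\,K(w_1,a_t),\qquad K(w_2,b_t)\geq c\,K(w_1,b_t).$$
By (\ref{hprime}), $h'(w_2)\leq c\,h'(w_1)\leq 0$.

Conversely, suppose (\ref{tp}) fails for some $w_1<w_2$ and $z_1<z_2$. As in the proof of Lemma~\ref{lem}, all four values of $K$ are positive, so we can choose $\alpha$ with
$$\frac{K(w_2,z_2)}{K(w_2,z_1)}<\alpha<\frac{K(w_1,z_2)}{K(w_1,z_1)}.$$
For $b>z_2$ take the unimodal density
$$p\propto(1-\alpha)_+1_{(0,z_2)}+\min(\alpha,1)\,1_{(z_1,z_2)}+(\alpha-1)_+1_{(z_1,b)}.$$
By (\ref{hprime}), $h'(w)$ is a positive multiple of $\alpha K(w,z_1)-K(w,z_2)-(\alpha-1)_+K(w,b)$. As $b\to\infty$ the last term tends to zero. For large $b$ we get $h'(w_1)<0<h'(w_2)$, so $h$ is not unimodal.
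\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
If $T$ is unimodal and $\nu>3$, then $W$ is unimodal by Lemma~\ref{lem} and Proposition~\ref{crit}. The case $\nu=3$ follows on letting $\nu\downarrow 3$ with $T$ fixed. The converse follows on letting $\lambda\downarrow 0$. This proves part (i).

For part (ii), write $f_0(x)=x^{\nu/2-1}E\,e^{-Z_x/2}$, a multiple of the noncentral $\chi^2$ density. For large $\lambda$ it has a mode in $(0,\infty)$ (Yu 2011, Corollary 1) and, being analytic, it increases strictly on some interval. Fix such a $\lambda>1$ and points $y_1<x_1<y_2<\cdots<y_N<x_N<y_{N+1}$ in that interval. Put $d_j=(\sqrt{x_j}+\sqrt{\lambda})^2$, and for $0<\delta<1/N$ let
$$g(z)\propto e^{-z/2}\Big(1-\delta\sum_{j=1}^N1\{z>d_j\}\Big).$$
This generator is decreasing. The density $p$ is unimodal because every $d_j$ exceeds $1$, and hence lies beyond the mode of $p_{\nu,0}$. By (\ref{gen}), $f$ is continuous and
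$$f\propto f_0-\delta\sum_{j=1}^Nf_j,\qquad f_j(x)=x^{\nu/2-1}E\left[e^{-Z_x/2}\,1\{U>u_j(x)\}\right],$$
where $u_j(x)=(d_j-\lambda-x)/(2\sqrt{\lambda x})$. Choose $\delta$ so small that $|p/p_{\nu,0}-1|<\varepsilon$ and $f(y_j)<f(x_j)$ for $j=1,\ldots,N$.

Each $u_i$ has a negative derivative, so the event $\{U>u_i(x)\}$ grows with $x$. Also $x^{\nu/2-1}e^{-Z_x/2}$ is positive and locally Lipschitz in $x$, uniformly in $U$. Hence the right difference quotients of every $f_i$ at $x_j$ are bounded below. Since $u_j(x_j)=1$, we have $f_j(x_j)=0$, and for some $C>0$
$$f_j(x)\geq C(x-x_j)^{(\nu-1)/2}\quad\text{for $x$ slightly larger than $x_j$}.$$
The exponent is less than one, so the right derivative of $f$ at $x_j$ is $-\infty$. Thus $f(x_j')<f(x_j)$ for some $x_j'\in(x_j,y_{j+1})$. On each of the $N$ disjoint intervals $[y_j,x_j']$ the maximum of $f$ exceeds both end values, which gives $N$ modes.

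For part (iii), put $\eta=1-q/2$ and $\theta=(\nu-q)/2$. The density of $T^{q/2}$ at $z^{q/2}$ is proportional to $z^\eta p(z)$, and similarly for $W$. Take $p(z)\propto z^{-\eta}\chi(z)$, where $\chi$ is a unimodal step function with bounded support. Then $T^{q/2}$ is unimodal, and by (\ref{gen})
$$x^\eta f(x)\propto F(x)\equiv E\left[(x/Z_x)^\theta\chi(Z_x)\right].$$
It suffices to find continuity points $x_1<x_2<x_3$ of $F$ with $F(x_2)<\min\{F(x_1),F(x_3)\}$.

Suppose $q\neq\nu$, and let $\chi=1_{[1,4]}+1_{[2,3]}$. The function
$$G(r)=E(1+2rU+r^2)^{-\theta}=1+\frac{(\nu-q)(2-q)}{2\nu}\,r^2+O(r^4)$$
is analytic near zero; the expansion uses $EU^2=1/\nu$. The coefficient of $r^2$ is not zero, so $G$ is strictly monotone for small $r>0$. For small $\lambda$ we have $F(x)=\chi(x)G(\sqrt{\lambda/x})$ whenever $x$ is within $1/3$ of $3/2$, $5/2$ or $7/2$. If $G(\sqrt{\lambda/x})$ decreases in $x$, the points $5/4,\ 7/4,\ 5/2$ are as required. If it increases, use $5/2,\ 13/4,\ 15/4$.

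Finally, suppose $q=\nu$. Let $\lambda=1$ and $\chi=1_{[0,1]}+L\,1_{[0,1/4]}$, so that
$$F(x)=P(U\leq-\sqrt{x}/2)+L\,P(Z_x\leq 1/4).$$
The first term decreases strictly on $(0,4)$. The second vanishes for $x\leq 1/4$ and is positive at $x=1$. For large $L$ the points $1/8,\ 1/4,\ 1$ are as required.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{geom}]
Let $\nu>3$. We know that $f$ increases up to $\lambda$. For fixed $w>0$, $K(w,z)$ is a decreasing function of $v^2$, and for $0<a\leq b$
$$v(w,b)^2-v(w,a)^2=(b-a)\left(1-\frac{w^2}{ab}\right).$$
Hence $K(w,a)-K(w,b)$ is nonnegative if $w\leq\sqrt{ab}$ and nonpositive if $w\geq\sqrt{ab}$. The same holds for $a=0$, since $K(w,0)=0$. Now apply (\ref{hprime}). The case $\nu=3$ follows by taking a limit, since convexity or concavity of distribution functions on a fixed interval is preserved under weak convergence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{mode}]
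Fix $w>0$ and put $\rho(z)=\sqrt{z}+w/\sqrt{z}$ and $\delta=1/(2\sqrt{\lambda+w})$. The substitution $r=\sqrt{u^2+4w}$ in (\ref{K}), together with (\ref{m}), gives
$$K(w,z)=2\int_{\rho(z)}^\infty m(r^2-4w)\dd r=C\left\{\tfrac12-\Phi(\delta\rho(z))\right\},$$
where $\Phi(y)=P(0<U_{\nu-2}\leq y)$ and $C>0$ does not depend on $z$. By (\ref{hprime}), $f'(\lambda+w)$ has the sign of
\begin{equation}
\label{sign}
\delta^{-1}\int_0^{\|p\|_\infty}\left\{\Phi(\delta\rho(b_t))-\Phi(\delta\rho(a_t))\right\}\dd t.
\end{equation}
The ratio $\Phi(y)/y$ is bounded on $(0,\infty)$ and tends to $c_{\nu-2}$ as $y\downarrow 0$. By Fubini's theorem,
$$\int\big(b_t^{1/2}-a_t^{1/2}\big)\dd t=\tfrac12E\,T^{-1/2},\qquad\int\big(a_t^{-1/2}-b_t^{-1/2}\big)\dd t=\tfrac12E\,T^{-3/2}.$$
The moment assumption forces $z_0>0$. As $a_t\leq z_0\leq b_t$ and $t$ has a bounded range, both $\rho(a_t)$ and $\rho(b_t)$ are integrable. By dominated convergence, as $\lambda\to\infty$, (\ref{sign}) tends to
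$$\tfrac12c_{\nu-2}\left(E\,T^{-1/2}-w\,E\,T^{-3/2}\right).$$
So for large $\lambda$ we have $f'(\lambda+w)>0$ if $w<w_*$, and $f'(\lambda+w)<0$ if $w>w_*$. Since $f$ is unimodal by Theorem~\ref{main}, (\ref{limit}) follows.

For the second part we compare $p$ with its reflection on the logarithmic scale. Reflection arguments of this kind are familiar from the mean-median-mode inequality (van Zwet 1979). Put $z=we^{2s}$ in the first integral of (\ref{hprime}), so that $v=2\sqrt{w}\sinh s$. Then $f'(\lambda+w)$ is a positive multiple of
$$S(w,\lambda)=\int_0^\infty\Delta(s)\,\omega_\lambda(s)\dd s,$$
where
$$\Delta(s)=p(we^{2s})-p(we^{-2s}),\qquad\omega_\lambda(s)=\sinh s\,\left(1-\frac{w}{\lambda}\sinh^2s\right)_+^{(\nu-5)/2}.$$
With $\omega_\infty(s)=\sinh s$, the same substitution gives
$$S(w,\infty)=\frac{E\,T^{-1/2}-w\,E\,T^{-3/2}}{4\sqrt{w}}.$$

Let $l(u)=\log p(e^u)$. By assumption $l'$ is strictly concave. Hence $l(\log w+2s)-l(\log w-2s)$, which vanishes at $s=0$, is strictly concave in $s\geq 0$. So there exists $s_0\in[0,\infty]$ such that $\Delta>0$ on $(0,s_0)$ and $\Delta<0$ on $(s_0,\infty)$. For $w=z_0$ we have $l'(\log w)=0$ and therefore $s_0=0$. Thus $S(z_0,\lambda)<0$, which is the upper bound in (\ref{bounds}).

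We next show that, for $0<\lambda_1<\lambda_2\leq\infty$,
\begin{equation}
\label{impl}
S(w,\lambda_2)\geq 0\quad\Longrightarrow\quad S(w,\lambda_1)>0.
\end{equation}
The weight $\omega_{\lambda_i}$ is positive exactly on an interval $(0,s_i)$, with $s_1<s_2$. Because $\nu\geq 5$, the ratio $R=\omega_{\lambda_1}/\omega_{\lambda_2}$ decreases on $(0,s_2)$. The hypothesis of (\ref{impl}) forces $s_0>0$. If $s_0\geq s_1$ the conclusion is immediate. Otherwise $R(s_0)>0$, and
$$S(w,\lambda_1)-R(s_0)S(w,\lambda_2)=\int_0^{s_2}\Delta(s)\{R(s)-R(s_0)\}\,\omega_{\lambda_2}(s)\dd s>0,$$
since the integrand is nonnegative throughout and positive on $(s_1,s_2)$. This proves (\ref{impl}).

Taking $w=w_*$ and $\lambda_2=\infty$ in (\ref{impl}) gives the lower bound in (\ref{bounds}). Taking $\lambda_2<\infty$ and $w=M(\lambda_2)-\lambda_2>0$, for which $S(w,\lambda_2)=0$, gives $M(\lambda_1)-\lambda_1>M(\lambda_2)-\lambda_2$. Thus $M(\lambda)$ has a finite limit as $\lambda\downarrow 0$, and this limit is a mode of $T$. It equals $z_0$, because $l'$ cannot vanish on an interval and so the mode of $T$ is unique.
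\end{proof}

{\bf Remark.} The usual way to show that a mixture inherits unimodality is to count crossings of horizontal lines, which calls for total positivity of order three. Formula (\ref{hprime}) moves the derivative onto the mixing density, after which order two, for a different kernel, is both sufficient and necessary. The method does not settle whether a log-concave $T$ always gives a log-concave $W$ when $\nu\geq 4$. This is false for $\nu=3$, as shown above, and true in the normal variance-mean limit (Yu 2017).

\end{document}
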